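# The price of consent: tight bounds for pure stationary equilibria in consensus stopping and exchange games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a consensus stopping game, a group ends a Markov process only when all of its members agree. Dehghanian, Kurt and Schaefer select a best pure stationary equilibrium of such a game by branch-and-cut. We determine how much welfare such equilibria can guarantee in an entire exchange pool, where any number of players with a common discount factor may form overlapping coalitions of at most $k$ members. Welfare is surplus over never agreeing, and the benchmark is a planner who may impose any agreement that harms no member. If every positive share of an agreement's surplus is at least $1/R$, then for fixed $k$ the worst-case ratio between the planner and the best pure stationary equilibrium is $\Theta(\log^{k-1}R)$. For an explicitly given chain, we find an exact equilibrium meeting this bound in polynomial time, and show that approximating the best equilibrium welfare within a sufficiently small constant multiple of the bound is NP-hard. For independently evolving players, a randomized pseudo-polynomial algorithm attains the same order in expectation without enumerating the joint states.

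**Keywords** Stochastic stopping games · Equilibrium selection · Price of stability · Kidney exchange · Approximation algorithms

**Mathematics Subject Classification** 91A15 · 90C40 · 60G40 · 68W25

## 1 Introduction

A stochastic game models players who interact repeatedly while a state evolves at random. A strategy is *stationary* if it depends only on the current state, and *pure* if it involves no randomization. A pure stationary equilibrium is a subgame-perfect profile of such strategies. In a program that cannot compel its participants, it describes a fixed operating rule that keeps no record of refusals and that everyone is nevertheless willing to follow.

Dehghanian et al. [9] study these equilibria in *consensus stopping games*, where termination needs unanimous consent. Their leading application is the timing of one cycle of a paired kidney exchange. They show that the equilibria form an independence system, and they attack the NP-hard problem of choosing a best one by integer programming over the joint state space. The resulting value is meant to guide the assignment of patients to cycles.

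Three questions lie behind that work. How much welfare can the need for consent destroy? Can a provably good equilibrium be found efficiently? Can this be done for the whole pool, where cycles compete for patients and the joint state space is exponentially large?

We address these questions in *consensus exchange games*, in which many overlapping coalitions may each stop by the consent of their own members. Throughout, players share a discount factor, welfare is surplus over never agreeing, and only agreements that harm no member are allowed. Two parameters matter: a bound $k$ on coalition size, and a number $R\ge k$ such that a member who gains from an agreement receives at least a $1/R$ share of its total surplus. With logarithms in base 2, let

$$\Gamma=\Gamma(k,R):=\left\lceil \frac{\log R}{k}\right\rceil^{k-1}.$$

### 1.1 Summary of contributions

First, some pure stationary equilibrium always earns at least a $1/(4\cdot8^k\Gamma)$ fraction of the planner's optimum. The factor does not depend on the number of players, the chain, or the discount factor. For an explicitly given chain, the equilibrium is computed in deterministic polynomial time (Theorem 1). It is described by a list of admissible agreements. If all surpluses are positive and only listed agreements are put to sequential votes, then *every* subgame-perfect equilibrium has the same guarantee.

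Second, for independently evolving players and fixed $k$, we avoid the joint state space (Theorem 2). A randomized algorithm returns a circuit that, with high probability, computes an exact pure stationary equilibrium, and its expected welfare has the same order. The running time is polynomial in the description of the individual chains and agreements, the effective horizon, and the ratio of the largest to the smallest total surplus.

Third, the loss $\Gamma$ is unavoidable up to a factor $2^{O(k)}$, even for one coalition of $k$ independent and identical players who may randomize (Theorem 3).

Fourth, for every fixed $k$, the order $\log^{k-1}R$ is also the threshold for approximating the best equilibrium welfare of explicit games, unless P = NP (Theorem 4). For $k=2$ this holds in the two-player game of [9]. For $k\ge3$ the reduction uses several coalitions.

### 1.2 Outline of the paper

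Section 2 discusses earlier work. Section 3 defines the games and Sect. 4 describes applications. Section 5 turns lists of agreements into equilibria, and Sect. 6 gives a linear program for choosing a list. Section 7 presents the algorithms and Sect. 8 the matching lower bounds. Proofs are collected in the Appendix.

## 2 Literature review

Stopping by vote goes back at least to Kurano et al. [18]; see also Compte and Jehiel [7]. Kurt et al. [19] model a prearranged kidney exchange as a stochastic game and measure the cost of patient autonomy numerically. Dehghanian et al. [9] give an exact method for one coalition, without a worst-case bound on welfare. For general discounted stochastic games, even finding a stationary equilibrium is PPAD-hard with two players and perfect information [8, 11].

Two approximation results are closest to ours. Jiang [13] obtains a $1/(1+L)$ fraction of the optimal online revenue when requests, each using at most $L$ resources, are generated by an explicitly given Markov chain. Resources there cannot refuse. The same is true of agents in centralized dynamic matching [2, 6]. Immorlica et al. [12] allow refusals and obtain one quarter of the first best, in a continuum market with pairs, unchanging types and equal valuations within a match. Restricting what a self-interested party may accept is also the idea behind delegated search [17]. Our setting combines refusals with arbitrary Markov dynamics, unequal shares and larger coalitions.

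Several of our tools are borrowed. The constraints of our linear program adapt the first-entrance inequality behind the Martin capacity theorem of Benjamini et al. [4], and our quadratic welfare bound parallels their second-moment estimate. Geometric grouping and rounding with alterations [3] are standard. Theorem 2 uses Karp–Luby sampling [14], pairwise independent hashing [5], and Adleman's device of fixing random bits for all inputs [1]. The main new observation is that a single quadratic expression controls both the competition for players and each player's incentive to wait.

## 3 Consensus exchange games

Let $\mathcal N=\{1,\dots,N\}$ be the players. A Markov chain $(X_t)_{t\ge0}$ on a finite set $\mathscr S$ has transition matrix $\mathscr P$ and initial distribution $\alpha$. It is observed by everyone and unaffected by play. The discount factor is $\lambda\in(0,1)$.

There is a finite set $E$ of *agreements*. Agreement $e$ has a coalition $C_e\subseteq\mathcal N$ with $|C_e|\ge2$, and is *available* on a set $A_e\subseteq\mathscr S$. It gives each $i\in C_e$ a surplus $g_i(e)\ge0$, with total $W_e:=\sum_{i\in C_e}g_i(e)>0$.

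The *pool* $Q$ of remaining players is initially $\mathcal N$. In each period, the players in $Q$ move simultaneously. Each either passes or names an available agreement $e$ to which she belongs, with $C_e\subseteq Q$. An agreement named by all its members is *executed*: they collect their surpluses and leave. A player who never leaves receives 0.

**Definition 1** For $R\ge k\ge2$, the game is a *$(k,R)$-game* if $|C_e|\le k$ for all $e$, and $W_e\le R\,g_i(e)$ whenever $g_i(e)>0$.

A *policy* is any nonanticipating, possibly randomized, way of executing available agreements with disjoint coalitions. Its *welfare* is the expected discounted sum of the executed $W_e$. Let $V^*$ be the largest welfare of a policy.

A *rule* $\sigma$ is a pure stationary policy, which executes a set $\sigma(s,Q)$ at state $s$ and pool $Q$. Let $w_i^\sigma(s,Q)$ be the resulting payoff of player $i$, and let $Q^+$ be the pool left after executing $\sigma(s,Q)$.

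**Proposition 1** *A rule $\sigma$ is induced by a pure stationary equilibrium if and only if, for all $s$, $Q$, $e\in\sigma(s,Q)$ and $i\in C_e$,*

$$g_i(e)\ \ge\ \lambda\sum_{s'}\mathscr P(s'|s)\,w_i^\sigma(s',Q^+\cup C_e).\tag{1}$$

We call such a rule an *equilibrium* and write $V^{\rm eq}$ for the largest equilibrium welfare. The value $V^*$ is itself attained by a history-dependent subgame-perfect profile, in which everyone passes forever after a deviation. Thus $V^*/V^{\rm eq}$ also measures the cost of stationarity.

The consensus stopping game of [9], with a common discount factor, is the case $C_e=\mathcal N$. Let $u_i(s,1)$ be the stopping reward and $d_i(s)$ the payoff from never stopping. Subtracting $d_i$ from player $i$'s payoffs leaves the surplus $u_i(s,1)-d_i(s)$ at termination and nothing before. No equilibrium stops where a surplus is negative [9, Lemma 2], and deleting a stopping state at which all surpluses vanish changes no equilibrium payoff. Each remaining state is one agreement.

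We use three representations.

- In an *explicit* game, $\mathscr P$ is part of the input and each $A_e$ is a single state $s_e$. Any game can be *expanded* into this form by replacing $e$ with copies $(e,s)$, $s\in A_e$.
- In a *product* game, $X_t=(X_t^1,\dots,X_t^N)$ consists of independent chains on sets $S_i$, given separately. Agreement $e$ is available when $X_t^i=s_i(e)$ for all $i\in C_e$. The test instances of [9] have this product structure.
- The *dated* version of a product game with horizon $T$ adds the period to the state. It replaces each agreement by $T+1$ copies, one for each period $0,\dots,T$. Nothing is available afterwards.

## 4 Application areas

**Paired kidney exchange** Players are patient–donor pairs and $X_t^i$ is a patient's health. An agreement consists of a compatible cycle of length at most $k$ together with health states for its members. Arrival and death are modeled by states at which a player has no agreement. Cycles need not be fixed in advance, so a rule decides both who exchanges and when.

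**Deceased-donor offers** An organ can be treated as a player with zero surplus who is available only briefly. The patient then holds the entire surplus of each agreement, and Corollary 1 below gives $V^{\rm eq}\ge V^*/16$ for any Markov dynamics of patients and organs.

## 5 Constructing equilibria from lists

Let $\tau_e$ be the first period in which $e$ is available, with $\lambda^\infty:=0$. Define

$$h_e(s):=\mathbb E_s[\lambda^{\tau_e}],\qquad h_e:=\mathbb E_\alpha[\lambda^{\tau_e}],\qquad q_{ef}:=\mathbb E_\alpha\big[\lambda^{\tau_e}h_f(X_{\tau_e})\big].$$

Write $e\sim f$ if $e\ne f$ and $C_e\cap C_f\neq\emptyset$. For a *list* $\Lambda\subseteq E$, the *load* on $e$ at $s$ is

$$L_e(s):=\sum_{f\in\Lambda,\ f\sim e}W_f\,h_f(s).$$

**Definition 2** Let $\rho\ge1$. A set of agreements is *$\rho$-aligned* if $g_i(f)/W_f\le\rho\, g_i(e)/W_e$ for all $e,f$ in the set and all $i\in C_e\cap C_f$. Given a $\rho$-aligned list $\Lambda$, an agreement $e\in\Lambda$ is *safe* at $s$ if $s\in A_e$ and $\rho L_e(s)<W_e$.

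**Proposition 2** *Let $\Lambda$ be a $\rho$-aligned list in an explicit or dated game.*

(i) *Let $e$ be safe at $s$ and let $i\in C_e$. A policy started at $s$ that uses only $\Lambda$ and does not execute $e$ in its first period gives player $i$ at most $g_i(e)$, and strictly less if $g_i(e)>0$.*

(ii) *Agreements that are safe at the same state have disjoint coalitions. Every rule that executes only safe agreements is an equilibrium.*

Let $\sigma_\Lambda$ be the rule that executes every safe agreement whose members are in the pool. To bound its welfare, define for $\theta>0$

$$\Phi_\theta(\Lambda):=\sum_{e\in\Lambda}W_eh_e-(1+\theta)\sum_{f\in\Lambda}\ \sum_{e\in\Lambda,\ e\sim f}q_{ef}W_f.\tag{2}$$

**Proposition 3** *Suppose a policy executes each $e\in\Lambda$ in period $\tau_e$ whenever $\tau_e<\infty$, $\theta L_e(X_{\tau_e})<W_e$, and $\tau_f>\tau_e$ for all $f\in\Lambda$ with $f\sim e$. Then its welfare is at least $\Phi_\theta(\Lambda)$.*

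In particular, $\sigma_\Lambda$ has welfare at least $\Phi_\rho(\Lambda)$.

## 6 Equilibrium selection formulation

We choose the list by rounding the following linear program, which has one variable per agreement and makes no reference to the pool:

$$\mathrm{LP}(\gamma):\quad\max\Big\{\sum_{e}W_eh_ex_e\ \Big|\ \sum_{e:\,e\sim f}q_{ef}x_e\le\gamma h_f\ \ \forall f\in E,\quad \mathbf x\in[0,1]^E\Big\}.$$

Given a policy, let $\nu_e$ be the period in which it executes $e$, and let $\mu_e:=\mathbb E_\alpha[\lambda^{\nu_e}]$. The policy's *vector* is $x_e:=\mu_e/h_e$, with $0/0:=0$. The objective value of this vector equals the policy's welfare.

**Proposition 4** *Suppose coalitions have at most $k$ members. The vector of every policy is feasible for*

(i) *$\mathrm{LP}(k)$ in an explicit game;*

(ii) *$\mathrm{LP}(2^k-1)$ in a dated game.*

For $B\subseteq E$, write $v(B):=\sum_{e\in B}W_eh_ex_e$.

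**Proposition 5** *Let $\mathbf x$ be feasible for $\mathrm{LP}(\gamma)$, where $\gamma\ge1$. Given $\mathbf x$ and the coefficients, the following can be found in deterministic polynomial time:*

(i) *in a $(k,R)$-game, a $2^k$-aligned set $B$ with $v(B)\ge v(E)/(2^k\Gamma)$;*

(ii) *for any $\rho$-aligned set $B$, a list $\Lambda\subseteq B$ with $\Phi_\rho(\Lambda)\ge v(B)/(4\gamma(1+\rho))$.*

## 7 Algorithmic approach

**List algorithm**

0. *Initialization:* Compute all $h_e(s)$, $h_e$ and $q_{ef}$, and set $\rho:=2^k$.
1. *Relaxation:* Solve $\mathrm{LP}(2^k-1)$.
2. *Alignment:* Find $B$ by Proposition 5 (i).
3. *Thinning:* Find $\Lambda\subseteq B$ by Proposition 5 (ii), and return $\Lambda$.

The list can also be used without coordinating the players on one equilibrium. In the *ballot game* on $\Lambda$, the available listed agreements are considered once each per period, in a fixed order. If all members of an agreement are still present, they vote publicly one after another, and unanimous approval executes it.

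**Theorem 1** *Every $(k,R)$-game satisfies*

$$V^{\rm eq}\ \ge\ \frac{V^*}{4\cdot 8^k\,\Gamma(k,R)}.\tag{3}$$

*On an explicit game, the List Algorithm runs in deterministic polynomial time, and:*

(i) *$\sigma_\Lambda$ is an equilibrium with welfare at least $\Phi_\rho(\Lambda)$, which is at least the right side of (3);*

(ii) *if all surpluses are positive, every subgame-perfect equilibrium of the ballot game on $\Lambda$, including randomized and history-dependent ones, has welfare at least $\Phi_\rho(\Lambda)$.*

Condition (1) involves only executed agreements. Hence, in any game, one may discard the agreements that violate a chosen $R$ and apply (3) against the planner's optimum over the rest.

When each player's share varies little across her agreements, the logarithms disappear.

**Corollary 1** *If coalitions have at most $k$ members and $E$ is $\rho$-aligned, then $V^{\rm eq}\ge V^*/(4k(1+\rho))$.*

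Theorem 1 also covers the state-dependent objectives of [9] when their coefficients are nonnegative.

**Corollary 2** *Consider an explicit $N$-player consensus stopping game with a common discount factor, in which each player's positive surpluses lie within a factor $R_0$ of one another. Let $c_i(s)\ge0$, and let $w_i(s)$ denote payoffs before subtracting $d_i(s)$. In polynomial time one can find an equilibrium that maximizes $\sum_{i,s}c_i(s)[w_i(s)-d_i(s)]$ over equilibria to within a factor $4N^28^N\,\Gamma(N,NR_0^2)$.*

### 7.1 Independent players

The expansion of a product game is exponentially large. Running the List Algorithm on the dated game avoids the expansion, but yields a policy that depends on the calendar. We remove this dependence by using the dated policy as a sampler for a list in the expansion. That list is never written down. Let $W_{\max}$ and $W_{\min}$ be the extreme values of $W_e$.

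**Theorem 2** *Fix $k$. Given a product $(k,R)$-game and $\delta\in(0,1/2]$, a randomized algorithm outputs a Boolean circuit computing a rule, in time polynomial in the input length, $1/(1-\lambda)$, $W_{\max}/W_{\min}$ and $\log(1/\delta)$. With probability at least $1-\delta$, the rule satisfies (1) at every state and pool. Its expected welfare, counted as zero when it is not an equilibrium, is at least $V^*/(2^{13}32^k\,\Gamma(k,R))$.*

## 8 Worst-case instances

### 8.1 Welfare loss

**Theorem 3** *For all $R\ge k\ge2$, there is a $k$-player consensus stopping game that is a $(k,R)$-game and in which every stationary equilibrium, pure or randomized, has welfare at most $5^kV^*/\Gamma(k,R)$. The players have independent, identical, stochastically monotone chains, and each surplus depends only on the player's own state.*

Together, Theorems 1 and 3 place the worst-case ratio $V^*/V^{\rm eq}$ between $5^{-k}\Gamma$ and $4\cdot8^k\Gamma$.

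*Remark 1* The common discount factor is needed. Let the chain start uniformly on $\{1,\dots,n\}$, $n\ge2$, move from $s$ to $s+1$, and exit after $n$. Player 1 has surplus 1 and discount factor $1/2$. Player 2 has surplus $(n+s)/n^2$ and is patient enough to prefer any later state to an earlier one. An equilibrium then stops in at most one state, and each player earns at most $2/n$. Stopping at once earns at least 1, while $R=n+1$ suffices. The loss is thus linear in $R$.

### 8.2 Hardness of approximation

We use the following consequence of the 2-to-2 Games Theorem [10, 15, 16]. For every fixed $\varepsilon>0$, it is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $(1-1/\sqrt2-\varepsilon)n$ from those whose independent sets all have size at most $\varepsilon n$. We need only $n/4$ in the first case.

**Theorem 4** *Fix $k\ge2$ and a sufficiently large $R$. For explicit $(k,R)$-games with $\lambda=1/2$, it is NP-hard to approximate $V^{\rm eq}$ within any factor smaller than*

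(i) *$\lfloor\log R\rfloor/32$ when $k=2$, even for two-player consensus stopping games;*

(ii) *$\lfloor\log_M(R/2)\rfloor^{k-1}/7$ in general, where $M:=4(6k-6)^{2k-2}$.*

## 9 Conclusions

With a common discount factor and a fixed coalition size $k$, the order $\log^{k-1}R$ is both the worst-case welfare loss of the best pure stationary equilibrium and, for explicit games, the limit of polynomial-time approximation unless P = NP. Passing from one coalition to a whole pool does not increase this order of loss.

We have not determined the approximation threshold for a single coalition of three or more players. We also leave open whether the dependence on $W_{\max}/W_{\min}$ in Theorem 2 can be removed. Our constants are not optimized, and we make no claim about performance on clinical data.

## Appendix

Call $U\ge0$ *excessive* if $U\ge\lambda\mathscr PU$. Then $\lambda^tU(X_t)$ is a nonnegative supermartingale, so its expectation at any stopping time is at most its initial expectation. Each $h_e(\cdot)$ is excessive and equals 1 on $A_e$.

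**Proof of Proposition 1** If a member of an executed agreement $e$ passes instead, then $e$ fails and nothing else changes in that period. Hence (1) is necessary.

Conversely, let the members of each $e\in\sigma(s,Q)$ name $e$, and let all others pass. Coalitions have at least two members, so one deviator cannot execute an agreement outside $\sigma(s,Q)$. Her only effective one-period deviation is to block her own agreement, which is unprofitable by (1). The one-shot deviation principle completes the proof. □

**Proof of Proposition 2** (i) Let

$$\ell:=\sum_{f\in\Lambda\setminus\{e\},\ i\in C_f}g_i(f)\,h_f(\cdot).$$

Alignment and safety give $\ell(s)\le\rho\,(g_i(e)/W_e)L_e(s)\le g_i(e)$. The last inequality is strict if $g_i(e)>0$. Therefore

$$U:=\ell+\big(g_i(e)-\ell(s)\big)h_e(\cdot)$$

is excessive, with $U\ge\ell$ and $U(s)=g_i(e)$.

Suppose player $i$ leaves through $f\in\Lambda$ at a state $s'$ reachable from $s$. Then $g_i(f)\le U(s')$. For $f\ne e$ this holds because $\ell(s')\ge g_i(f)$. For $f=e$ it holds because, in an explicit or dated game, the only state of $A_e$ reachable from $s$ is $s$ itself.

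If she leaves in the first period, she does so through some $f\ne e$ and receives at most $\ell(s)$. Otherwise her expected payoff is at most

$$\lambda(\mathscr PU)(s)\le\ell(s)+\lambda\big(g_i(e)-\ell(s)\big).$$

Both bounds are at most $g_i(e)$, and strictly smaller when $g_i(e)>0$.

(ii) If $e\sim f$ were both safe at $s$, then $\rho W_f<W_e$ and $\rho W_e<W_f$, which is impossible. For a rule executing only safe agreements, the right side of (1) is the payoff of a policy covered by part (i). □

**Proof of Proposition 3** The contribution of $e$ to welfare is at least $W_eh_e$ minus the losses on two kinds of events. First,

$$W_e\,\mathbb E\big[\lambda^{\tau_e};\ \theta L_e(X_{\tau_e})\ge W_e\big]\le\theta\,\mathbb E\big[\lambda^{\tau_e}L_e(X_{\tau_e})\big]=\theta\sum_{f\in\Lambda,\,f\sim e}q_{ef}W_f .$$

Second, for each $f\in\Lambda$ with $f\sim e$, the strong Markov property at $\tau_f$ gives

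$$W_e\,\mathbb E[\lambda^{\tau_e};\ \tau_f\le\tau_e]\le q_{fe}W_e .$$

Summing over $e\in\Lambda$, and exchanging the names $e$ and $f$ in the second loss, gives (2). □

**Proof of Proposition 4** Since $\nu_e\ge\tau_e$, we have $0\le x_e\le1$. Fix $f\in E$.

(i) Here $q_{ef}=h_eh_f(s_e)$, so $q_{ef}x_e=\mu_eh_f(s_e)$. Let $i\in C_f$, and let $\nu$ be the period in which $i$ leaves. She leaves through at most one agreement, so

$$\sum_{e:\ i\in C_e}q_{ef}x_e=\mathbb E\big[\lambda^{\nu}h_f(X_\nu)\big]\le h_f .$$

Now sum over $i\in C_f$.

(ii) Let $t_e$ denote the date of $e$. For $i\in C_f$ and $t\le t_f$, put

$$Y_t^i:=\Pr\big(X^i_{t_f}=s_i(f)\mid X_t^i\big),\qquad y_i:=\mathbb E\,Y^i_t .$$

Then $h_f=\lambda^{t_f}\prod_{i\in C_f}y_i$. Fix a nonempty $D\subseteq C_f$. By independence, $Y^D_t:=\prod_{i\in D}Y_t^i$ is a martingale with respect to the full history.

Consider the agreements $e$ with $C_e\cap C_f=D$. If $t_e>t_f$, then $q_{ef}=0$. Otherwise, on the event that $e$ is available, $Y^D_{t_e}$ equals a constant $\kappa_e$. The chains of the players in $C_f\setminus D$ are independent of this event. Since $x_e=\Pr(e\text{ executed})/\Pr(e\text{ available})$, we obtain

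$$q_{ef}x_e=\lambda^{t_f}\,\kappa_e\Pr(e\text{ executed})\prod_{i\in C_f\setminus D}y_i .$$

At most one of these agreements is executed, say in period $\nu$. By optional stopping,

$$\sum_{e:\ C_e\cap C_f=D,\ t_e\le t_f}\kappa_e\Pr(e\text{ executed})\le\mathbb E\,Y^D_{\min(\nu,t_f)}=\prod_{i\in D}y_i .$$

Thus each of the at most $2^k-1$ sets $D$ contributes at most $h_f$. □

**Proof of Proposition 5** (i) Let $\rho:=2^k$ and $J:=\lceil(\log R)/k\rceil$. For $i\in C_e$, the *class* of $(i,e)$ is 0 if $g_i(e)=0$. Otherwise it is the least $j\ge1$ with $W_e/g_i(e)\le\rho^j$, and this $j$ is at most $J$.

Let each player independently draw class 1 with probability $1/2$, and each of the other $J$ classes with probability $1/(2J)$. Let $B$ consist of the agreements $e$ for which every member $i$ drew the class of $(i,e)$. A class $j\ge1$ confines $W_e/g_i(e)$ to $[\rho^{j-1},\rho^j]$, so $B$ is $\rho$-aligned.

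In every agreement, a member with the largest surplus has $W_e/g_i(e)\le k\le\rho$, and hence class 1. Therefore

$$\Pr(e\in B)\ge\tfrac12(2J)^{-(k-1)}=1/(2^k\Gamma).$$

Conditional expectations of $v(B)$ are explicit sums of products. The draws can thus be fixed one at a time without decreasing the expectation.

(ii) Let $\varepsilon:=1/(2\gamma(1+\rho))$, and put each $e\in B$ in $\Lambda$ independently with probability $\varepsilon x_e$. The constraints of $\mathrm{LP}(\gamma)$ give

$$\mathbb E\,\Phi_\rho(\Lambda)\ge\varepsilon v(B)-(1+\rho)\varepsilon^2\sum_{f\in B}W_fx_f\,\gamma h_f=\frac{\varepsilon}{2}\,v(B).$$

Since $\Phi_\rho$ is a multilinear quadratic in the membership indicators, conditional expectations again make the choice deterministic. □

**Proof of Theorem 1** Expansion changes neither $V^*$ nor $V^{\rm eq}$, so we may assume that the game is explicit. Each $h_e(\cdot)$ solves a nonsingular linear system, and all steps take polynomial time.

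(i) By Proposition 4, the linear program has value at least $V^*$. With $\gamma=2^k-1$ and $\rho=2^k$, we have $\gamma(1+\rho)\le4^k$. Proposition 5 then gives $\Phi_\rho(\Lambda)\ge V^*/(4\cdot8^k\Gamma)$. The rule $\sigma_\Lambda$ is an equilibrium by Proposition 2. On the event in Proposition 3, with $\theta=\rho$, no member of $e$ has left before $\tau_e$ and $e$ is safe. So $\sigma_\Lambda$ executes $e$, and the welfare bound follows.

(ii) On the same event, $e$ comes to a vote in period $\tau_e$. By Proposition 2 (i), any continuation after its rejection gives each member $i$ strictly less than $g_i(e)$. The last voter therefore approves if all earlier voters have approved. By backward induction, all members approve. Proposition 3 applies. □

**Proof of Corollary 1** Expand the game, which preserves alignment. Apply Proposition 5 (ii) with $B=E$ and $\gamma=k$ to the vector of an optimal policy, and then apply Propositions 2 and 3. □

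**Proof of Corollary 2** Fix a player $i$ with $c_i(\cdot)\ne0$, and take $\alpha$ proportional to $c_i(\cdot)$. Keep only the agreements with $g_i>0$. Rescale each other player's surpluses, unless they all vanish, so that her largest equals the smallest of player $i$. This does not affect (1).

Now $g_i(e)\le W_e\le Ng_i(e)$, and the game is an $(N,NR_0^2)$-game. Theorem 1 gives an equilibrium in which player $i$'s part of the objective is within a factor $4N8^N\Gamma(N,NR_0^2)$ of its maximum over all policies. All other parts are nonnegative. The sum of these $N$ maxima bounds the optimum, so the best of the resulting equilibria loses at most a further factor $N$. □

**Proof of Theorem 2** In this proof, "polynomial" refers to the parameters in the statement. Let $\rho:=2^k$, and let $p$ be the least positive initial or transition probability of an individual chain.

*Step 1: a dated policy.* Let $n_0:=\max_i|S_i|^k$. If $V^*>0$, some agreement is available with positive probability before period $n_0$, so $V^*\ge W_{\min}(\lambda p^k)^{n_0}$. Agreements executed after period $T$ contribute at most $\lambda^TNW_{\max}$. Hence a polynomial horizon $T$ retains at least $V^*/2$.

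In the dated game, $h_e$, $q_{ef}$ and the value of $h_e(\cdot)$ at a given state are products of entries of powers of the individual matrices, initial probabilities averaged against them, and powers of $\lambda$. So the List Algorithm runs in polynomial time. The proof of Theorem 1 (i), now using Proposition 4 (ii), gives a policy $\pi$ with welfare

$$v\ge V^*/(8\cdot8^k\Gamma).$$

This policy can be run in polynomial time, and it uses only a $\rho$-aligned set $B$ of the original agreements.

*Step 2: a coin for each expanded agreement.* Regard $\pi$ as a policy in the expansion, with agreements $a=(e,s)$ for $e\in B$ and $s\in A_e$. By Proposition 4 (i), its vector $\mathbf x$ is feasible for $\mathrm{LP}(2^k-1)$ and has value $v$. We construct a polynomial-time procedure that, given $a$, returns 1 with probability in $[x_a/4,2x_a]$.

If $s$ cannot be reached by period $T$, then $x_a=0$ and we return 0. Otherwise, let $\zeta$ be independent of the chain, with $\Pr(\zeta\ge t)=\lambda^t$. Then $h_a=\Pr(\tau_a\le\zeta)$. Also $\mu_a=\Pr(F_a)$, where $F_a$ is the event that $\pi$ executes $a$ by period $\zeta$.

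Choose a polynomial $T'\ge T$ with $\lambda^{T'}\le(\lambda p^N)^{T+1}$, and let $G_a:=\{\tau_a\le\min(\zeta,T')\}$. Then $F_a\subseteq G_a$ and

$$0\le h_a-\Pr(G_a)\le\lambda^{T'}\le(\lambda p^N)^{T+1}\le\Pr(G_a).$$

Hence $\Pr(F_a\mid G_a)\in[x_a,2x_a]$.

The event $G_a$ is the union of the events $\{X_t=s,\ \zeta\ge t\}$ over $t\le T'$. Choose $t$ with probability proportional to $\lambda^t\prod_i\Pr(X_t^i=s_i)$. Draw $X_0,\dots,X_{T'}$ and $\min(\zeta,T')$ conditionally on the $t$th event. This is efficient because the players' paths remain independent Markov chains with computable transition probabilities. Accept the draw if $t=\tau_a$.

An accepted draw has law $\Pr(\cdot\mid G_a)$. The acceptance probability is at least $1-\lambda$, since the expected number of visits to $s$ up to $\zeta$, given $G_a$, is at most $1/(1-\lambda)$. Make $\lceil1/(1-\lambda)\rceil$ attempts, so that one is accepted with probability at least $1/2$. Return 1 exactly when there is an accepted draw and the first one lies in $F_a$, which is tested by running $\pi$.

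Every elementary draw has rational probabilities and can be made from fair bits by rejection. Cap the number of rejections, and return 0 if the cap is reached. A polynomial cap multiplies the probability of each completed run by a factor in $[1/2,1]$. This gives the required procedure, using polynomially many bits.

*Step 3: an implicit list.* Multiply the output by an independent coin with success probability $\varepsilon:=2^{-2k-6}$. Let $b$ bound both the number of bits used and the length of an encoding of $a$. Draw $r_0,r_1$ uniformly from a field with $2^b$ elements. Put $a$ in $\Lambda$ if the procedure returns 1 on the bits $r_0+r_1a$.

Given $r_0$ and $r_1$, membership in $\Lambda$ is decidable in polynomial time. The membership events are pairwise independent, with probabilities in $[\varepsilon x_a/4,\,2\varepsilon x_a]$. The list is $\rho$-aligned because $B$ is. Since (2) is quadratic and $(1+2\rho)(2^k-1)\le2\cdot4^k$,

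$$\mathbb E\,\Phi_{2\rho}(\Lambda)\ge\frac{\varepsilon v}{4}-2\cdot4^k(2\varepsilon)^2v=\frac{v}{2^9\,4^k}.\tag{4}$$

*Step 4: testing safety.* For $a=(e,s)\in\Lambda$,

$$L_a(s)=\mathbb E_s\Big[\sum_{a'\in\Lambda,\ a'\sim a}W_{a'}\lambda^{\tau_{a'}}\Big].$$

The sum lies in $[0,|E|W_{\max}/(1-\lambda)]$, and its terms from period $t$ onward total at most $\lambda^t$ times this bound. A truncated sum can be evaluated on a simulated path by membership tests. By Hoeffding's inequality, polynomially many paths of polynomial length estimate $L_a(s)$ within $W_{\min}/(4\rho)$, except with probability $\delta/(|E||\mathscr S|)$. Here we use that $\log|\mathscr S|$ is polynomial.

Draw the bits for this estimator once and use them for every $a$. For each $\Lambda$, a union bound shows that all estimates are accurate with probability at least $1-\delta$.

The circuit executes each available $a\in\Lambda$ whose members are present and whose estimated load is below $3W_a/(4\rho)$. If two such agreements overlap, it executes nothing. When all estimates are accurate, every agreement that passes the test is safe. By Proposition 2, there is then no overlap and the rule is an equilibrium. Moreover, every $a\in\Lambda$ with $2\rho L_a(s)<W_a$ passes, so the welfare is at least $\max\{0,\Phi_{2\rho}(\Lambda)\}$ by Proposition 3. Combining this with (4), Step 1 and $\delta\le1/2$ gives the stated bound. □

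**Proof of Theorem 3** Let $m:=\lceil(\log R)/(5k)\rceil$, $b:=2\cdot3^k$ and $\lambda:=1/2$. Each player starts uniformly on $\{0,\dots,m-1\}$. She moves by $-1$, $0$ or $+1$ with probability $1/3$ each, and stays put if the move would leave the range. This chain is stochastically monotone and preserves the uniform distribution. Stopping at $s$ gives $g_i(s):=b^{2s_i}$.

Total surplus is at most $kb^{2(m-1)}$, and each surplus is at least 1. If $m=1$, this bound is $k\le R$. If $m\ge2$, then $2\log b\le4.2k$ and $\log k\le0.8k$, so its logarithm is at most $5k(m-1)<\log R$. Thus we have a $(k,R)$-game. Stopping at once gives

$$V^*\ge kb^{2(m-1)}/m.$$

Consider a stationary equilibrium that stops at $s$ with probability $x(s)$. Its payoffs satisfy $w_i=xg_i+(1-x)\lambda\mathscr Pw_i$, and $g_i(s)\ge\lambda(\mathscr Pw_i)(s)$ whenever $x(s)>0$. Hence $w_i$ is excessive, $w_i\ge xg_i$ everywhere, and $w_i\le g_i$ wherever $x>0$.

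Let $s\ne s'$ both have positive $x$, and let $r:=\|s-s'\|_\infty$. After exchanging their names if necessary, $s_i'-s_i=r$ for some $i$. The chain moves from $s$ to $s'$ in $r$ steps with probability at least $3^{-kr}$. Therefore

$$g_i(s)\ge w_i(s)\ge b^{-r}x(s')g_i(s')=b^{r}x(s')g_i(s).$$

It follows that $\min\{x(s),x(s')\}\le b^{-r}$ for any two states at distance $r$.

At most $(2r+1)^k\le3^{kr}$ states lie at distance $r$ from a maximizer of $x$. So $\sum_sx(s)\le\sum_{r\ge0}2^{-r}=2$. Each $X_t$ is uniform, so the welfare is at most

$$\sum_{t\ge0}\lambda^tm^{-k}\sum_sx(s)\,kb^{2(m-1)}\le4m^{-k}kb^{2(m-1)}\le\frac{4V^*}{m^{k-1}}.$$

Finally, $5m\ge\lceil(\log R)/k\rceil$, which gives the claim. □

For Theorem 4 we use the following gadget. Let $H$ be a graph on $\{1,\dots,n\}$ with independence number $a(H)$, and let $m\ge2$ be the *depth*. Put

$$\eta:=2^{-m-1}(mn)^{-2},\qquad \xi:=mn^2\eta^2 .$$

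An undiscounted chain starts uniformly on the states $(v,j)$, with $1\le v\le n$ and $1\le j\le m$. From $(v,j)$ it moves:

- to $(v,j+1)$ with probability $(1-\xi)/2$, if $j<m$;
- to $(u,1)$ with probability $\eta2^{j-1}$, for each neighbor $u>v$;
- to an exit with the remaining probability.

State $(v,j)$ has reward $2^j$. Call a set $Z$ of states *acceptable* if the reward at each state of $Z$ is at least the expected reward at the next visit to $Z$, counted as 0 if there is none.

**Lemma 1** (i) *If $I$ is independent in $H$, then $I\times\{1,\dots,m\}$ is acceptable and is visited with probability at least $|I|/n$.*

(ii) *Every acceptable set is visited with probability at most $2/m+2a(H)/n$.*

**Proof** Let $2^j\varphi(v,j)$ be the expected reward at the first visit to $Z$ from $(v,j)$, time 0 included. Set $\varphi(v,m+1):=0$ and

$$\psi(v,j):=(1-\xi)\varphi(v,j+1)+\eta\sum_{u>v,\ uv\in H}\varphi(u,1).$$

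Then $\varphi=1$ on $Z$ and $\varphi=\psi$ off $Z$. The set $Z$ is acceptable exactly when $\psi\le1$ on $Z$.

(i) Downward induction on $v$ gives $\varphi(v,j)\le mn\eta\le1$ for $v\notin I$. The neighbors of a vertex in $I$ lie outside $I$, so $\psi\le1-\xi+\eta n\cdot mn\eta=1$ on $Z$. The chain starts in $Z$ with probability $|I|/n$.

(ii) Suppose $Z$ contains $(v,j)$ and $(v,j')$ with $j<j'$, as well as a state of a neighbor $u>v$. Since $m\xi\le\eta/2$,

$$\psi(v,j)\ge(1-\xi)^m(1+\eta)\ge(1-\eta/2)(1+\eta)>1,$$

a contradiction. Hence the vertices with at least two states in $Z$ form an independent set, and $|Z|\le n+m\,a(H)$.

The transition probabilities into any one state $(v,j)$ sum to at most $1/2$. The largest visit probability $p^*$ therefore satisfies $p^*\le1/(mn)+p^*/2$, so $p^*\le2/(mn)$. A union bound over $Z$ completes the proof. □

**Proof of Theorem 4** It suffices to construct undiscounted games whose chains are acyclic apart from an absorbing exit with no agreement. To convert such a game, number its states in topological order. Insert waiting states without agreements so that state $j$ can be visited only in period $j$, and multiply the surpluses at state $j$ by $2^j$. With $\lambda=1/2$, this polynomial transformation preserves shares, welfare and (1). In a consensus stopping game, states without agreements are given negative stopping rewards.

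(i) Use one gadget of depth $m:=\lfloor\log R\rfloor$. Stopping at $(v,j)$ gives player 1 surplus 1 and player 2 surplus $2^{j-m}$. This is a $(2,R)$-game with total surpluses in $[1,2]$. Player 1 never gains by refusing, so the equilibria are exactly the acceptable sets. By Lemma 1, $V^{\rm eq}\ge1/4$ if $a(H)\ge n/4$, and $V^{\rm eq}\le8/m$ if $a(H)\le n/m$.

(ii) The idea is that a large independent set lets the departure of auxiliary players record that a refusal has occurred.

*Main states.* Put $d:=k-1$ and $\beta:=1/(6d)$, so that $M=4\beta^{-2d}$. Let $m:=\lfloor\log_M(R/2)\rfloor$ and $K:=m^d\ge2$. Each *main state* $z\in\{1,\dots,m\}^d$ carries an agreement of players $1,\dots,k$, with

$$g_k(z):=1,\qquad g_i(z):=M^{z_i-m-1}\quad(i\le d).$$

Its total surplus lies in $[1,2]$, and every share is at least $1/(2M^m)\ge1/R$.

Order the main states by coordinate sum, breaking ties arbitrarily. For $z\prec z'$, put $p(z,z'):=\beta^{\|z'-z\|_1}$. Every row and column of $p$ sums to at most

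$$\Big(\frac{1+\beta}{1-\beta}\Big)^d-1\le e^{2/5}-1<\frac12 .$$

If $z\prec z'$, then $\Delta:=\max_i(z_i'-z_i)\ge1$ and $\|z'-z\|_1\le2d\Delta$. For a player $i$ attaining $\Delta$, it follows that

$$p(z,z')\,g_i(z')\ge4g_i(z).\tag{5}$$

*The game.* Let $T$ be the least integer with $(3/4)^TM^m\le1$, and put $m':=4K^2T$. These are constants. The chain starts at a uniform main state. After main state $z$, it runs through $T$ successive copies of the gadget of depth $m'$, all private to $z$. It then moves to $z'\succ z$ with probability $p(z,z')$, and otherwise exits.

Each copy has its own pair of new players. At $(v,j)$ they have an agreement worth $2^{j-m'}/(2K^2T)$ to each. All these pairs together can earn at most $1/K$. The result is an explicit $(k,R)$-game with at most one agreement per state.

*Case $a(H)\ge n/4$.* Let $I$ be a largest independent set. Execute a main agreement exactly when the pool is full. In each copy, execute on $I\times\{1,\dots,m'\}$ whenever its pair is present.

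The pairs satisfy (1) by Lemma 1 (i). After a refusal at $z$, the pool stays full through the next $T$ copies with probability at most $(3/4)^T$. Any later surplus of a main player $i$ is at most $M^mg_i(z)$, so the main players satisfy (1) as well. Hence $V^{\rm eq}\ge1$.

*Case $a(H)\le n/m'$.* Fix any equilibrium. In each copy, the states at which it executes with a full pool form an acceptable set, by (1). By Lemma 1 (ii), a copy entered with a full pool executes its agreement with probability at most $4/m'=1/(K^2T)$.

Suppose main agreements were executed with a full pool at two states $z\prec z'$. After a refusal at $z$, the chain would reach $z'$ with a full pool with probability at least $(1-K^{-2})p(z,z')\ge p(z,z')/2$. By (5), this contradicts (1). So at most one main state is used with a full pool. The column sums of $p$ show, as in Lemma 1, that this state is visited with probability at most $2/K$.

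Any other execution of a main agreement requires that some pair first leave a full pool. There are $KT$ copies, so this has probability at most $1/K$. Therefore

$$V^{\rm eq}\le2\Big(\frac2K+\frac1K\Big)+\frac1K=\frac7K .$$

The two cases differ by the factor $K/7$. □
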